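\documentclass{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Extinction of firing in class I networks]
{Extinction and persistence of firing in weakly coupled all-to-all
networks of excitable class I neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a fixed number of identical class I neurons, of arbitrary
dimension, held slightly below threshold and coupled all-to-all by
weak excitatory synapses which are silent at rest. Whether such a
network can keep itself firing depends on the sign of the cubic
coefficient $b$ of the saddle-node, which does not appear in the
canonical model. If $b>0$ then, for all sufficiently small coupling
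strengths and distances from threshold, whatever their ratio, almost
every solution starting near the neurons' invariant circles fires
finitely many spikes and converges to rest. If $b<0$, and the coupling
is weak but large compared with the square root of the distance from
threshold, there is a stable periodic firing pattern.
\end{abstract}

\maketitle

\section{introduction}

Hoppensteadt and Izhikevich \cite{hibook,iz}, building on work of
Ermentrout and Kopell \cite{ek}, derived a canonical model for weakly
connected networks such as
\begin{equation}\label{net}
X_i'=F(X_i,\lambda)+\delta\sum_{j\neq i}G(X_i,X_j),\qquad 1\leq i\leq n.
\end{equation}
Here $X_i\in\Real^d$ is the state of a neuron which undergoes a
saddle-node bifurcation on an invariant circle at $\lambda=0$, and
$\delta>0$ is the strength of the connections. For $\lambda=r\delta^2$
and $\delta\to0$ the model is
\begin{equation}\label{can}
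v_i'=r+v_i^2,\qquad v_i\mapsto v_i+s\ \mbox{ when another neuron fires},
\end{equation}
where to fire means to pass from $+\infty$ to $-\infty$. The neurons
are excitable when $r<0$, and the synapses are excitatory when $s>0$.

Katriel \cite{katriel} asked how far conclusions drawn from
(\ref{can}) can be trusted, and tested them by smoothing the pulse.
For a symmetric unimodal pulse he showed that synchrony is unstable
when $r\geq0$. In the case $r<0$, $s>0$ he found an example in which
the coupling creates a stable oscillation. His pulse is everywhere
positive, so that even a resting neuron excites the others. This
leaves a basic question about the network (\ref{net}) itself: if the
synapses are silent at rest, can excitable neurons keep one another
firing?

The canonical model suggests that they can. Let $n=2$, and suppose that
$v_2=p>\sqrt{-r}$ just after neuron 1 fires. By the symmetry
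$(v,t)\mapsto(-v,-t)$, neuron 1 is at $-p$ when neuron 2 fires, and it
then jumps to $s-p$. Hence every $p\in(\sqrt{-r},s-\sqrt{-r})$ gives
periodic firing. These solutions are only neutrally stable, however,
so their fate depends on terms discarded in deriving (\ref{can}).
Similar degeneracies in larger networks are described by Laing
\cite{laing}, and the sensitivity of such networks to the shape of the
pulse is analyzed by Pietras \cite{pietras}. Self-sustained firing has
been studied as a mechanism of short-term memory: Hansel and Mato
\cite{hm} examined its stability in large networks, and Gutkin et al.\
\cite{gutkin} showed that it can be switched off by making the neurons
fire together. These works rely on reduced models or on simulation. For
oscillating neurons, Hesse, Schleimer and Schreiber \cite{hss} showed
that an asymmetry between the approach to the saddle-node and the
departure from it strongly affects synchronization.

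In this work we treat the unreduced network (\ref{net}), for any fixed
$n\geq2$. At $\lambda=0$ the motion of one neuron along its circle has
the form
$$\theta'=\theta^2+b\theta^3+O(\theta^4).$$
The number $b$ is the classical formal invariant of the saddle-node
\cite{takens}. We assume that $s>0$ and that the synapses vanish to
third order at rest, and we consider initial conditions near the
invariant circles. We prove the following.

\smallskip
\noindent (i) If $b>0$ the network {\bf falls silent}: for all
sufficiently small $\delta>0$ and $-\lambda>0$, almost every solution
fires finitely many spikes and converges to rest. No relation between
$\lambda$ and $\delta$ is needed, so a single spike may deliver many
times the input required to reach threshold. The volume of the set of
initial conditions producing at least $\ell$ spikes decays
exponentially in $\ell$, at a rate of at least
$2bs\delta\log(1/\delta)-O(\delta)$.

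\smallskip
\noindent (ii) If $b<0$, and $\delta$ and $|\lambda|/\delta^2$ are
sufficiently small, the network {\bf sustains activity}: it has a
stable periodic solution in which every neuron fires.

\smallskip
Thus two networks with the same canonical model can behave in opposite
ways. The time course of the synapse affects how small the parameters
must be, but not which alternative occurs.

The proof of (i) exhibits a volume which is expanded by the spikes.
The use of volume expansion to control almost every solution goes back
to Mirollo and Strogatz \cite{ms}. Our volume is built from the cyclic
products of phase differences introduced by Watanabe and Strogatz
\cite{ws}; for the role of M\"obius transformations in such networks
see \cite{mms}. The main point here is that, in a suitable projective
coordinate, the expansion caused by a spike contains a logarithmically
large term which depends only on $b$ and $s$.

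Sections \ref{red}, \ref{rest} and \ref{pair} contain preliminaries.
We prove (i) in section \ref{pos}, where we also allow a mixture of
excitatory and inhibitory synapses. In section \ref{neg} we prove
(ii), and show that for small $|\lambda|/\delta^2$ the rate in (i) has
the right order of magnitude.

\section{reduction to a torus}\label{red}

The functions $F$ and $G$ are smooth. Our assumptions on the neuron are
those of a saddle-node bifurcation on an invariant circle.

\smallskip
\noindent (F1) $F(0,0)=0$. The matrix $A=D_XF(0,0)$ has a simple
eigenvalue $0$, and its other eigenvalues have negative real parts. Its
right and left null vectors $e,e^*$ satisfy
$$e^*\cdot e=1,\qquad e^*\cdot D_X^2F(0,0)(e,e)=2,\qquad
e^*\cdot\partial_\lambda F(0,0)=1.$$

\noindent (F2) At $\lambda=0$, the equilibrium $0$ and a homoclinic
orbit $\gamma(t)$ form a smooth embedded circle $\Gamma$.

\smallskip
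The normalization in (F1) can be achieved at any nondegenerate
saddle-node by rescaling $e$, $e^*$ and $\lambda$. We parametrize
$\Gamma$ by $\theta\in\Real/2\pi\mathbb{Z}$, with $\Gamma(0)=0$ and
$\Gamma'(0)=e$. The motion along it is $\theta'=f_0(\theta)$, where
$f_0(\theta)>0$ for $\theta\neq0$ and
\begin{equation}\label{defb}
f_0(\theta)=\theta^2+b\theta^3+O(\theta^4).
\end{equation}
The {\bf cubic coefficient} $b$ does not depend on the
parametrization. Comparing Taylor coefficients in
$\Gamma'f_0=F(\Gamma,0)$ gives
$$b=e^*\cdot\big[D_X^2F(e,e_2)+\tfrac16D_X^3F(e,e,e)\big],$$
where $Ae_2=e-\frac12D_X^2F(e,e)$ and $e^*\cdot e_2=0$. Both signs
occur, as one sees from an attracting circle in the plane with
$f_0=2(1-\cos\theta)(1+b\sin\theta)$, $|b|<1$.

We say that a synapse $G$ is {\bf silent at rest} if
\begin{equation}\label{silent}
G(X,\Gamma(\theta))=O(\theta^3)\ \mbox{ as }\theta\to0,
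\qquad\forall X\in\Real^d.
\end{equation}
This is weaker than the assumption of \cite{iz} that $G(X,Y)=0$ for $Y$
near $0$. It also covers a synaptic gating variable, included in $Y$,
which is activated above a threshold and decays exponentially. The
{\bf strength} of the synapse is
\begin{equation}\label{defs}
s=\int_{-\infty}^{\infty}e^*\cdot G(0,\gamma(t))\,dt .
\end{equation}

Until section \ref{neg} we work with the more general network
\begin{equation}\label{gen}
X_i'=F(X_i,\lambda)+\delta G_0(X_i,X_i)+\delta\sum_{j=1}^nG_j(X_i,X_j),
\qquad1\leq i\leq n,
\end{equation}
in which $G_0,\dots,G_n$ are smooth and silent at rest. We denote the
strength of $G_j$ by $s_j$, and put $s=\frac1n(s_1+\dots+s_n)$. The
network (\ref{net}) is the case $G_0=-G$, $G_1=\dots=G_n=G$.

We use the persistence theorem for normally hyperbolic manifolds in the
following form \cite{fen1,fen2,hps}. Suppose that a smooth family of
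vector fields has, at parameter $0$, a compact invariant manifold along
which, uniformly, normal vectors contract exponentially and tangent
vectors grow and decay subexponentially. Then for small parameters
there is a nearby invariant manifold $M$, which contains every complete
orbit lying in a fixed neighborhood. There is also a retraction $\Pi$
of that neighborhood onto $M$, commuting with the flow, such that each
orbit stays close to its projection and converges to it exponentially.
Both $M$ and $\Pi$ have any prescribed finite order of smoothness,
jointly in the state and the parameters. Order $5$ suffices for us.

At $\lambda=\delta=0$ the hypothesis holds for $\Gamma$ and for
$\Gamma^n$. This follows from (F1), since their orbits spend a
uniformly bounded time outside any neighborhood of $0$. For a single
neuron the retraction gives a {\bf phase} $\theta=p_\lambda(X)$, with
$p_0(\Gamma(\theta))=\theta$, which obeys a closed equation
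$\theta'=f(\theta,\lambda)$. For the network we get an invariant torus
$M$, on which the phases $\theta_i=p_\lambda(X_i)$ are coordinates.

We fix a small bounded neighborhood $U$ of $\Gamma^n$, independent of
$\lambda$ and $\delta$. A neuron {\bf fires} when its phase crosses
$\pi$; such crossings are always in the positive direction. For
$X\in U$, let $\mathcal N(X)\leq\infty$ be the total number of spikes
fired at times $t\geq0$. The numbers $\mathcal N(X)$ and
$\mathcal N(\Pi X)$ are both infinite or differ by a bounded amount.
Since $\Pi$ is a submersion, it carries Lebesgue measure on $U$ to a
measure on $M$ whose density is bounded above and below. It is
therefore enough to prove our statements on $M$.

From now on $\lambda=-\eps^2$, and $\eps,\delta>0$ are small. The
constants $c,C>0$, and those implied by $O(\cdot)$, do not depend on
$\eps,\delta$ or on the solution. Phases are represented in
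$[-\pi,\pi]$, and $\|\theta\|=\max_i|\theta_i|$.

\begin{lemma}\label{reduce}
On $M$ the network (\ref{gen}) takes the form
$$\theta_i'=V_i(\theta)=f(\theta_i,\lambda)+\delta\Big[g_0(\theta_i,\theta_i)
+\sum_{j=1}^ng_j(\theta_i,\theta_j)+\omega_i(\theta)\Big],$$
where:

\noindent (i) $f$ is $C^4$, $f(\cdot,0)=f_0$ and
$\partial_\lambda f(0,0)=1$.

\noindent (ii) $g_j(\alpha,\beta)$ and $\partial_\alpha g_j$ are
$O(|\beta|^3)$, and $\partial_\beta g_j=O(\beta^2)$. The pulses
$P_j(\beta)=g_j(0,\beta)$ satisfy $\int_{-\pi}^{\pi}P_j/f_0=s_j$.

\noindent (iii) $\omega_i=O(\eps^2+\delta\|\theta\|^3)$ and
$\nabla\omega_i=O(\eps^2+\delta\|\theta\|^2)$.

\noindent (iv) $V_i=V_k$, and hence $\omega_i=\omega_k$, whenever
$\theta_i=\theta_k$.
\end{lemma}

To prove the lemma, differentiate the identity
$Dp_\lambda\,F=f(p_\lambda,\lambda)$ at $(0,0)$. Differentiation in $X$
gives $Dp_0(0)=e^*$, and differentiation in $\lambda$ then gives (i).
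The square bracket is the $C^4$ function
$$H_i(\theta;\lambda,\delta)=Dp_\lambda(X_i)\Big[G_0(X_i,X_i)
+\sum_jG_j(X_i,X_j)\Big],$$
evaluated at the point of $M$ with phases $\theta$. We set
$$g_j(\alpha,\beta)=Dp_0(\Gamma(\alpha))\,G_j(\Gamma(\alpha),\Gamma(\beta)),
\qquad\omega_i=H_i(\theta;\lambda,\delta)-H_i(\theta;0,0).$$
Then (ii) follows from (\ref{silent}) and (\ref{defs}).

For (iii), take $\lambda=0$ for a moment. By (\ref{silent}), the origin
is an equilibrium of the coupled network, and the kernel of the
linearization contains the tangent space of $\Gamma^n$. The other
eigenvalues have negative real parts, so $M$ is locally a center
manifold. By (\ref{silent}) again, the vector field is tangent to
$\Gamma^n$ up to an error $O(\|\theta\|^3)$. A manifold tangent to the
center subspace and invariant up to such an error agrees with a center
manifold up to $O(\|\theta\|^3)$; this is the approximation theorem of
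\cite{carr}. Hence $H_i(\theta;0,\delta)=O(\|\theta\|^3)$ for each small
$\delta$. Thus $\partial_\delta H_i(\cdot;0,\delta)$ vanishes at
$\theta=0$ together with its first two derivatives, and (iii) follows
from Taylor's theorem.

For (iv), note that the subspace $X_i=X_k$ is invariant. The system on
it is a perturbation of $n-1$ uncoupled neurons, so it has its own
invariant torus. That torus consists of complete orbits near
$\Gamma^n$. It therefore lies in $M$, where it is the set
$\theta_i=\theta_k$. This proves lemma \ref{reduce}.

\medskip
We record some consequences. By (ii) and (iii),
\begin{equation}\label{small}
V_i(\theta)-f(\theta_i,\lambda)\ \mbox{ and its gradient are }\
O\big(\delta(\eps^2+\|\theta\|^2)\big).
\end{equation}
By (iv), the cyclic order of the phases is preserved, and in time $t$
the distance between two phases can shrink at most by a factor
$e^{-Ct}$. If the network fires $N$ spikes during a time interval, then
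neuron $j$ fires $N_j=N/n+O(1)$ of them.

\section{the rest state and the count of spikes}\label{rest}

We put
$$h=\delta+\eps,\qquad R=Kh,$$
where $K$ is a large constant, to be fixed in lemma \ref{volley}. Let
$$W_-=\{\theta:\ \|\theta\|\leq2R,\ \ 3\max_i\theta_i-\min_i\theta_i\leq\eps\},
\qquad W_+=-W_- .$$

\begin{lemma}\label{trap}
For fixed $K\geq2$ and small $h$:

\noindent (i) $W_-$ is forward invariant, and its points converge
uniformly to a stable equilibrium, the {\bf rest state}.

\noindent (ii) $W_+$ is backward invariant, and in backward time its
points converge uniformly to an equilibrium at which
$\sum_i\partial_iV_i>\eps$.

\noindent (iii) If $\|\theta\|\leq2R$ and $\theta\notin W_-\cup W_+$,
then $\Delta=\max_i\theta_i-\min_i\theta_i$ satisfies $\Delta>\eps/2$ and
$\|\theta\|\leq3\Delta/2$.
\end{lemma}

Indeed, for $\|\theta\|\leq2R$ we have
$$V_i=\theta_i^2-\eps^2+O\big(R(\eps^2+\|\theta\|^2)\big).$$
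In $W_-$ all phases are at most $\eps/2$. On a face $\theta_i=-2R$ we
have $V_i>0$. On a face $3\theta_i-\theta_k=\eps$ the phase $\theta_i$
is the largest and $\theta_k$ the smallest, so
$\|\theta\|\leq|\theta_k|+\eps$. The leading part of $3V_i-V_k$ there is
$$\tfrac13(\eps+\theta_k)^2-\theta_k^2-2\eps^2\leq
-\tfrac13\theta_k^2-\tfrac43\eps^2,$$
which dominates the error. Thus $W_-$ is forward invariant.

While the smallest phase is below $-2\eps$, its velocity exceeds
$\eps^2$. So every solution in $W_-$ reaches the box
$[-2\eps,\eps/2]^n$, within a time independent of the solution. In the
variables $v=\theta/\eps$ and the time $\eps t$, the system near this
box is a $C^1$-small perturbation of $v_i'=v_i^2-1$, whose hyperbolic
sink attracts $[-2,\frac12]^n$. This proves (i), and the same argument
in reversed time proves (ii).

In (iii) we have $2\max\theta_i+\Delta>\eps$ and
$\Delta-2\min\theta_i>\eps$. Adding these gives $\Delta>\eps/2$. Taken
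separately they give $\min\theta_i>-3\Delta/2$ and
$\max\theta_i<3\Delta/2$. This proves lemma \ref{trap}.

\medskip
The next lemma is a form of the observation of \cite{gutkin} that a
synchronous volley ends the activity.

\begin{lemma}\label{volley}
If $K$ is sufficiently large, then for small $h$ a solution with
$|\theta_i(0)|\geq R$ for all $i$ lies in $W_-$ at time $10/R$.
\end{lemma}

To see this we use the time along the homoclinic orbit,
$$\tau(\theta)=\int_\pi^\theta\frac{d\beta}{f_0(\beta)},\qquad0<\theta<2\pi,$$
regarded as a function on the circle with $0$ removed. By (\ref{defb}),
\begin{equation}\label{tau}
\tau(\theta)=-\frac1\theta-b\log|\theta|+\tau_\pm(\theta),
\qquad0<\pm\theta\leq\pi,
\end{equation}
where $\tau_\pm$ are smooth up to $\theta=0$. Put
$\tau_i=\tau(\theta_i)$, so that $|\tau_i(0)|\leq1.1/R$. In the rest of
this proof the constants are independent of $K$.

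As long as all $|\tau_i|\leq13/R$, we have $|\theta_i|\geq R/14$. Since
$V_i=f_0(\theta_i)+O(\eps^2+\delta\|\theta\|^2)$, it follows for large
$K$ that $\sum_iV_i\geq c\|\theta\|^2$. No phase passes through $0$, so
$\int\|\theta\|^2dt\leq C$. Hence, for $t\leq10/R$,
$$|\tau_i(t)-\tau_i(0)-t|\leq\frac C{R^2}\int_0^t(\eps^2+\delta\|\theta\|^2)\,dt
\leq\frac C{KR}.$$
If $C/K\leq\frac12$, the condition $|\tau_i|\leq13/R$ persists up to
time $10/R$, and at that time $8.4/R\leq\tau_i\leq11.6/R$. By
(\ref{tau}) all phases then lie in $[-R/8,-R/12]$, so $\theta\in W_-$.
This proves lemma \ref{volley}.

\medskip
We fix such a $K$, large enough also that
$f(\beta,\lambda)\geq c\beta^2$ for $|\beta|\geq R$. Constants may
depend on $K$ from now on. Our errors will be measured by
$$a(\theta)=\big(\|\theta\|^2+(h\|\theta\|)^{1/2}\big)\one_{\|\theta\|>R}.$$
Note that $a\geq h$ when $\|\theta\|>R$.

\begin{lemma}\label{count}
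Over any time interval in which the network fires $N$ spikes, $N_j$ of
them from neuron $j$,
\begin{equation}\label{inta}
\int a\,dt\leq C(N+1),
\end{equation}
\begin{equation}\label{intp}
\int P_j(\theta_j)\one_{\|\theta\|>R}\,dt=s_jN_j+O(h(N+1))+O(1).
\end{equation}
The term $O(1)$ is absent if the interval is a period of a periodic
solution.
\end{lemma}

For the proof, let $w$ be a bounded function on the circle which
vanishes on $[-R,R]$. Then
$$\int w(\theta_j)\theta_j'\,dt=N_j\int_{-\pi}^\pi w+O\Big(\int_{-\pi}^\pi|w|\Big),$$
with no error over a period. We make three choices of $w(\beta)$ for
$|\beta|>R$, and apply (\ref{small}).

For $w=1$ we have $\sum_jw(\theta_j)\theta_j'\geq c\|\theta\|^2$ when
$\|\theta\|>R$. This bounds the integral of the first term of $a$.

For $w=h^{1/2}|\beta|^{-3/2}$ we have $\int w\leq C$ and $w\leq1/h$.
Hence
$\sum_jw(\theta_j)\theta_j'\geq c(h\|\theta\|)^{1/2}-C\|\theta\|^2$ when
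$\|\theta\|>R$, and (\ref{inta}) follows.

For $w=P_j/f_0$, which is bounded, we have $\int w=s_j+O(h^2)$ and
$$w(\theta_j)\theta_j'=P_j(\theta_j)\one_{\|\theta\|>R}+O(ha).$$
This gives (\ref{intp}), and proves lemma \ref{count}.

\begin{lemma}\label{weak}
There is $c_0>0$ such that, if $\delta\leq c_0\eps$, no neuron fires
twice along a solution on $M$.
\end{lemma}

Suppose that $\delta\leq\eps$ and that neuron $i$ fires twice. Between
two consecutive spikes of this neuron there is a time interval $I$
during which $\theta_i$ goes from $-\eps/2$ to $\eps/2$ and stays
between these values. On $I$ we have $f(\theta_i,\lambda)\leq-\eps^2/2$,
and the network fires $O(1)$ spikes. By (\ref{small}) and (\ref{inta}),
$$\eps\leq|I|\big(-\tfrac12\eps^2+C\delta R^2\big)+C\delta\leq C\delta,$$
since $R\leq2K\eps$. This proves lemma \ref{weak}.

\section{distortion of a pair of phases}\label{pair}

We now construct a coordinate on the circle which equals $\tau$ away
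from rest, and is a M\"obius function of the phase near rest. Let $\chi$
be a smooth cutoff function, equal to $1$ on $[-1,1]$ and to $0$ outside
$[-2,2]$. Define
$$y(\beta)=\big(1-\chi(\beta/R)\big)\tau(\beta)
+\chi(\beta/R)\Big(-\frac1\beta+b\log\frac1h\Big),$$
$$q(\beta)=\frac1{y'(\beta)},\qquad L(\beta)=\log\frac1{|\beta|+h}.$$
On $R\leq|\beta|\leq2R$ the two functions being joined differ by $O(1)$,
and their first and second derivatives differ by $O(h^{-1})$ and
$O(h^{-2})$, by (\ref{tau}). Hence for small $h$ the function $y$ is a
diffeomorphism of the circle onto $\Real\cup\{\infty\}$, we have
$q\geq c\beta^2$, and
\begin{equation}\label{yq}
y=-\frac1\beta+bL+O(1),\qquad q=\beta^2+O(|\beta|^3),\qquad
q'=2\beta+O(\beta^2).
\end{equation}
Moreover $q=f_0$ for $|\beta|\geq2R$.

For $\alpha\neq\beta$ we put
$$\Omega(\alpha,\beta)=\frac{y'(\alpha)y'(\beta)}{(y(\alpha)-y(\beta))^2}.$$
This expression is unchanged when $y$ is composed with a M\"obius
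transformation. It is therefore smooth and positive also when $\alpha$
or $\beta$ is $0$, and
\begin{equation}\label{plain}
\Omega(\alpha,\beta)=(\alpha-\beta)^{-2},\qquad|\alpha|,|\beta|\leq R.
\end{equation}
For each fixed $h$, $\Omega$ is comparable to $\dist(\alpha,\beta)^{-2}$.

For a $C^1$ function $u$ on the circle, with $C^1$ norm $\|u\|_1$, we
define
$$E[u](\alpha,\beta)=u'(\alpha)+u'(\beta)
+u(\alpha)\partial_\alpha\log\Omega+u(\beta)\partial_\beta\log\Omega .$$
This is the rate at which the vector field $u$, acting on both phases,
expands the measure $\Omega\,d\alpha\,d\beta$.

\begin{lemma}\label{key}
Uniformly in $\alpha\neq\beta$ and small $h$,
$$E[u](\alpha,\beta)=2b\,u(0)\,|L(\alpha)-L(\beta)|+O(\|u\|_1).$$
Also $E[q]=0$.
\end{lemma}

By continuity we may assume $\alpha,\beta\neq0$. Put $y_1=y(\alpha)$ and
$y_2=y(\beta)$, and suppose $|y_1|\leq|y_2|$. In the coordinate $y$ the
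vector field is $z=u/q$, and
\begin{equation}\label{trapez}
E[u]=z_y(y_1)+z_y(y_2)-\frac2{y_2-y_1}\int_{y_1}^{y_2}z_y\,dy.
\end{equation}
In particular $E[q]=0$. By (\ref{yq}), $1+|y(\xi)|$ is comparable to
$1/|\xi|$. Hence
$$L=\Lambda(y)+O(1),\qquad\mbox{where }\
\Lambda(y)=\min\{\log(1+|y|),\log(1/h)\}.$$
Using (\ref{yq}) again, at a phase $\xi\neq0$ we have
$$z_y=u'-u\frac{q'}q=-\frac{2u(0)}\xi+O(\|u\|_1)
=2u(0)\big(y-b\Lambda(y)\big)+O(\|u\|_1).$$
The term linear in $y$ contributes nothing to (\ref{trapez}).

The interval between $y_1$ and $y_2$ consists of the points $xy_2$ with
$x_0\leq x\leq1$, for some $x_0\in[-1,1)$. We have
$$0\leq\Lambda(y_2)-\Lambda(xy_2)\leq\log(1/|x|),$$
and the mean of $\log(1/|x|)$ over $[x_0,1]$ is at most $2$. So the mean
of $\Lambda$ over the interval is $\Lambda(y_2)+O(1)$, and
$$E[u]=2b\,u(0)\big(\Lambda(y_2)-\Lambda(y_1)\big)+O(\|u\|_1).$$
This proves lemma \ref{key}.

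\medskip
The corresponding quantity for the network is defined, when
$\theta_i\neq\theta_k$, by
\begin{equation}\label{defe}
E_{ik}=\partial_iV_i+\partial_kV_k+\frac d{dt}\log\Omega(\theta_i,\theta_k).
\end{equation}

\begin{lemma}\label{pairs}
(i) If $\|\theta\|>R$ then
$$E_{ik}=2b\delta\,|L(\theta_i)-L(\theta_k)|\sum_{j=1}^nP_j(\theta_j)+O(ha).$$

\noindent (ii) If $\|\theta\|\leq R$ then
$$E_{ik}=(b+O(h))(\theta_i-\theta_k)^2+O\big(\delta(\eps^2+\|\theta\|^2)\big).$$
\end{lemma}

To prove (i), fix $\theta$. We represent the motion of both neurons by a
single vector field. Choose a function $u_1$ which equals
$g_0(\alpha,\alpha)$ for $|\alpha|\leq\|\theta\|$ and satisfies
$\|u_1\|_1=O(\|\theta\|^2)$; note that $u_1(0)=0$. By parts (iii) and
(iv) of lemma \ref{reduce},
$$|\omega_i-\omega_k|\leq C(\eps^2+\delta\|\theta\|^2)\dist(\theta_i,\theta_k).$$
So we can also choose $u_2$ with $u_2(\theta_i)=\omega_i$,
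$u_2(\theta_k)=\omega_k$ and
$\|u_2\|_1=O(\eps^2+\delta\|\theta\|^2)$. Let
$$u=q+(f_0-q)+\big(f(\cdot,\lambda)-f_0\big)
+\delta\sum_{j=1}^ng_j(\cdot,\theta_j)+\delta u_1+\delta u_2 .$$
For $l=i,k$ we have $u(\theta_l)=V_l$ and
$u'(\theta_l)=\partial_lV_l+O(\delta\|\theta\|^2)$. Thus
$E_{ik}=E[u](\theta_i,\theta_k)+O(ha)$.

We apply lemma \ref{key} to the six terms of $u$, using
$$|L(\theta_i)-L(\theta_k)|\leq\log(1+\|\theta\|/h)\leq(\|\theta\|/h)^{1/2}.$$
The first term contributes $0$. The second vanishes at $0$ and has norm
$O(h^2)$, so it contributes $O(h^2)$. The third has norm $O(h^2)$, and
contributes $O(h^{3/2}\|\theta\|^{1/2})$. The fourth gives the main term,
with an error $O(\delta\|\theta\|^3)$. The fifth contributes
$O(\delta\|\theta\|^2)$, and the sixth
$O(\delta(h^2+\delta\|\theta\|^2)\log(1/h))$. All these errors are
$O(ha)$.

For (ii), we have by (\ref{plain})
$$E_{ik}=\partial_iV_i+\partial_kV_k-2\,\frac{V_i-V_k}{\theta_i-\theta_k}.$$
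By the error formula of the trapezoidal rule, $f$ contributes
$\frac16\partial_\theta^3f(\xi,\lambda)(\theta_i-\theta_k)^2$ for some
$|\xi|\leq R$. The contribution of the coupling is bounded by
(\ref{small}) and lemma \ref{reduce}(iv). This proves lemma \ref{pairs}.

\section{the case of a positive cubic coefficient}\label{pos}

Our main result is the following.

\begin{theorem}\label{main}
Fix $n\geq2$. Assume (F1), (F2) and (\ref{silent}), and suppose that
$b>0$ and $s>0$. Then there exist $\eta,C>0$ such that, whenever
$-\eta<\lambda<0$ and $0<\delta<\eta$, the network (\ref{net}) has the
following properties.

\noindent (i) For almost every initial condition in $U$, the solution
fires finitely many spikes and converges to the rest state.

\noindent (ii) The number of spikes satisfies
$$\limsup_{\ell\to\infty}\frac1\ell\log\vol\{X\in U:\mathcal N(X)\geq\ell\}
\leq-2bs\,\delta\log\frac1\delta+C\delta .$$
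\end{theorem}

We obtain it from a more general theorem, in which each neuron has its
own type of outgoing synapse, and some of the synapses may be
inhibitory.

\begin{theorem}\label{general}
Fix $n\geq2$. Assume (F1), (F2) and $b>0$. Let $G_0,\dots,G_n$ be silent
at rest, with $s=\frac1n\sum_{j=1}^ns_j>0$. Then the conclusions of
theorem \ref{main} hold for the network (\ref{gen}).
\end{theorem}

We now prove theorem \ref{general}. We work on $M$, and discard the
invariant null set on which two phases coincide. If
$i_1,\dots,i_n$ is the cyclic order of the phases, and $i_{n+1}=i_1$, we
define the density
$$\rho(\theta)=\prod_{l=1}^n\Omega(\theta_{i_l},\theta_{i_{l+1}})^{1/2}.$$
Let $J_t$ be the Jacobian of the time-$t$ map in the coordinates
$\theta$. Each index occurs twice in the product, so Liouville's formula
gives
\begin{equation}\label{div}
\frac d{dt}\log\big(J_t\,\rho(\theta(t))\big)=\mathcal D(\theta(t)),\qquad
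\mathcal D=\frac12\sum_{l=1}^nE_{i_li_{l+1}}.
\end{equation}

\medskip\noindent{\it Expansion of the volume.} We estimate
$\mathcal D$ on the set
$$S=\{\theta:\ \min_i|\theta_i|\leq R\}\setminus(W_-\cup W_+).$$

Suppose first that $\theta\in S$ and $\|\theta\|\leq R$. The largest and
the smallest phase are cyclic neighbors. Since $b>0$, lemmas
\ref{pairs}(ii) and \ref{trap}(iii) give
\begin{equation}\label{quiet}
\mathcal D\geq\frac b4\Delta^2-C\delta\Delta^2\geq c\eps^2.
\end{equation}

Suppose next that $\theta\in S$ and $\|\theta\|>R$. The function $L$ is
monotone on each of the two arcs from $0$ to $\pi$, so
$$\sum_{l=1}^n|L(\theta_{i_l})-L(\theta_{i_{l+1}})|
=2\big(\max_iL(\theta_i)-\min_iL(\theta_i)\big).$$
The maximum is $\log(1/h)+O(1)$, since some $|\theta_i|\leq R$. The
minimum is $L(\|\theta\|)$, and its product with
$\sum_jP_j(\theta_j)=O(\|\theta\|^3)$ is $O(\|\theta\|^2)$. By lemma
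\ref{pairs}(i),
\begin{equation}\label{active}
\mathcal D=2b\delta\log\frac1h\,\sum_{j=1}^nP_j(\theta_j)+O(ha).
\end{equation}

When $\|\theta\|>R$ we have $\eps^2\leq ha$. Hence (\ref{quiet}) and
(\ref{active}) combine to give, throughout $S$,
$$\mathcal D\geq c\eps^2+2b\delta\log\frac1h\,
\sum_{j=1}^nP_j(\theta_j)\one_{\|\theta\|>R}-Cha .$$
Consider a time interval of length $t$ during which the solution stays
in $S$ and fires $N$ spikes. By lemma \ref{count} and the relation
$N_j=N/n+O(1)$,
$$\int\mathcal D\,dt\geq c\eps^2t+\Big(2bs\delta\log\frac1h-Ch\Big)N-C.$$
If $\delta>c_0\eps$ then $h\leq C\delta$. If $\delta\leq c_0\eps$ then
$N\leq n$ by lemma \ref{weak}. In both cases we conclude that
\begin{equation}\label{gain}
\int\mathcal D\,dt\geq c\eps^2t+\kappa N-C,\qquad
\kappa=2bs\delta\log\frac1\delta-C\delta .
\end{equation}
We take $\eta$ so small that $0<\kappa<1$.

\medskip\noindent{\it Solutions which have not yet fallen silent.} We
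now fix $\lambda$ and $\delta$, and write $c',C'$ for positive constants
which may depend on them. Let $T\leq\infty$ be the first time at which
the solution lies in $W_-$. By lemma \ref{trap}(i), after time $T$ there
are no spikes and the solution converges to rest. Let $N(t)$ be the
number of spikes in $[0,t]$, and put $\hat\rho=1+\rho\one_S$. We claim
that
\begin{equation}\label{grow}
J_t\,\hat\rho(\theta(t))\geq c'e^{c't+\kappa N(t)},\qquad0\leq t<T-10/R .
\end{equation}

Indeed, for such $t$ the solution lies in $S\cup W_+$, by lemma
\ref{volley}. Since $W_+$ is backward invariant, the solution can lie in
$W_+$ only during an initial interval $[0,t_0]$; we put $t_0=0$ if it
starts outside $W_+$. During this interval no neuron fires. By lemma
\ref{trap}(ii), $\sum_i\partial_iV_i\geq\eps$ on all of it except a part
of length at most $C'$. So $J_t\geq c'e^{\eps t}$ for $t\leq t_0$. For
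$t>t_0$ we apply (\ref{div}) and (\ref{gain}) on $(t_0,t]$, and use the
fact that $\rho\geq c'$ everywhere. This proves (\ref{grow}).

\medskip\noindent{\it The available volume.} The density $\hat\rho$ need
not be integrable, but its integral can diverge only logarithmically. At
each point of $S$, some two phases are at distance at least $\eps/2$.
This follows from lemma \ref{trap}(iii) if $\|\theta\|\leq2R$, and from
$\min|\theta_i|\leq R$ otherwise. So some two cyclic neighbors are at
distance at least $\eps/2n$, and the corresponding factor of $\rho$ is
at most $C'$. Each of the other $n-1$ factors is at most
$C'/\dist(\theta_{i_l},\theta_{i_{l+1}})$. These $n-1$ differences,
together with one phase, are coordinates on the torus. Hence, if $B_x$
denotes the set on which all distances between phases are at least
$e^{-x}$,
\begin{equation}\label{logvol}
\int_{B_x}\hat\rho\,d\theta\leq C'(1+x)^{n-1},\qquad x\geq0.
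\end{equation}

For integers $t,\ell\geq0$, let $Z(t,\ell)$ be the set of initial
conditions for which $t<T-10/R$ and $N(t)\geq\ell$. The complement of
$B_{t+\ell}$ has volume at most $Ce^{-t-\ell}$, and the time-$t$ map
takes $B_{t+\ell}$ injectively into $B_{C(t+\ell)}$. Integrating
(\ref{grow}) over $Z(t,\ell)\cap B_{t+\ell}$, changing variables, and
using (\ref{logvol}), we get
\begin{equation}\label{z}
\vol Z(t,\ell)\leq Ce^{-t-\ell}+C'(1+t+\ell)^{n-1}e^{-c't-\kappa\ell}.
\end{equation}

The set $\{T=\infty\}$ lies in $Z(t,0)$ for every $t$. By (\ref{z}) it
is a null set, which proves (i).

There is $\ell_0$ such that fewer than $\ell_0$ spikes can occur in any
time interval of length $1+10/R$. So a solution with $T<\infty$ and at
least $\ell+\ell_0$ spikes starts in $Z(t,\ell)$, where $t$ is the
largest integer less than $T-10/R$. Summing (\ref{z}) over $t$ gives
$$\vol\{\mathcal N\geq\ell+\ell_0\}\leq C'(1+\ell)^{n-1}e^{-\kappa\ell}.$$
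This proves (ii), and completes the proof of theorem \ref{general}.

\section{the case of a negative cubic coefficient}\label{neg}

In this section we consider the network (\ref{net}), so that all the
pulses $P_j$ equal one function $P$. By its uniqueness, the torus $M$ is
invariant under permutations of the neurons.

\begin{theorem}\label{persist}
Fix $n\geq2$. Assume (F1), (F2) and (\ref{silent}), and suppose that
$b<0$ and $s>0$. There exist $\eta,r_0>0$ such that, for $0<\delta<\eta$
and $-r_0\delta^2\leq\lambda<0$, the network (\ref{net}) has an
orbitally asymptotically stable periodic solution in which every neuron
fires.
\end{theorem}

The Floquet multipliers normal to $M$ lie inside the unit circle, so
theorem \ref{persist} is a consequence of the next result, which holds
for any value of $b$. By a {\bf cluster} we mean a set of neurons whose
states coincide.

\begin{theorem}\label{orbit}
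Fix $n\geq2$. Assume (F1), (F2), (\ref{silent}) and $s>0$. There exist
$\eta,r_0>0$ such that, for $0<\delta<\eta$ and
$-r_0\delta^2\leq\lambda<0$, the network (\ref{net}) has a periodic
solution on $M$ in which each neuron fires once per period. The neurons
form clusters of sizes $(m_c)=(m,m)$ if $n=2m$, and $(m_c)=(m,m,1)$ if
$n=2m+1$. The nontrivial Floquet multipliers along $M$ satisfy
$$\log|\mu_l|=2\nu_l\,bs\,\delta\log\frac1\delta+O(\delta),
\qquad1\leq l\leq n-1,$$
where $\nu_l\geq1$ and $\sum_l\nu_l=\sum_cm_c^2$.
\end{theorem}

To prove this, we first restrict the system to the invariant torus of
states with the stated clusters. We write $\theta_c$ for the phase of
cluster $c$, and put $v_c=\theta_c/(s\delta)$.

\medskip\noindent{\it The limiting firing map.} Let
$\sigma=s^{-1}\int_0^\pi P/f_0$. On the section $\theta_c=\pi$ we use as
coordinates the numbers $v_{c'}-m_c\sigma$, $c'\neq c$. We call them $u$
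if there are two clusters, and $u>v$ if there are three. We claim that,
as $\delta\to0$ and $\lambda/\delta^2\to0$, the map from this section to
the next firing converges to $\Phi_{m_c}$, where
\begin{equation}\label{phi}
\Phi_k(u)=-(u+k),\qquad
\Phi_k(u,v)=\Big(\frac{(u+k)(v+k)}{u-v},\,-(u+k)\Big).
\end{equation}
The convergence is in $C^1$, locally uniformly on the region
$u+m_c>0$. This is the reduction to (\ref{can}). We include the argument
because we need the derivatives.

Fix a large number $B$. Suppose that $|v_c|\geq B$, while the other
variables $v_{c'}$ lie in a bounded set independent of $B$. By lemma
\ref{reduce},
$$v_{c'}'=\frac{m_c}sP(\theta_c)+O(\delta),\qquad
\theta_c'=f_0(\theta_c)\big(1+O(B^{-2}+\delta)\big),$$
and the derivatives of the errors with respect to the $v_{c'}$ obey the
same bounds. Since $P/f_0$ is bounded,
$$\frac{dv_{c'}}{d\theta_c}=\frac{m_cP(\theta_c)}{sf_0(\theta_c)}
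+O\Big(\frac\delta{f_0(\theta_c)}+B^{-2}+\delta\Big)$$
in the same sense. The integral of the error over the arc $|v_c|\geq B$
is $O(B^{-1}+\delta)$. Thus, up to an error $O(B^{-1})+o(1)$ in $C^1$,
the passage from $v_c=B$ to $\theta_c=\pi$ adds $m_c\sigma$ to each
$v_{c'}$, and the passage from $\theta_c=\pi$ to $v_c=-B$ adds
$m_c(1-\sigma)$.

Between such passages all the variables are bounded, and in the time
$s\delta t$ the system converges in $C^1$ to $v_c'=v_c^2$. Consider this
limiting system, started with the cluster which has just fired at $-B$,
the leading cluster at $x_1=u+m_c$, and the third cluster, if any, at
$x_2=v+m_c$. The leading cluster reaches $B$ after a time
$t_B=1/x_1-1/B$. The other two are then at $-x_1$ and
$x_2/(1-t_Bx_2)$. Letting $\delta$ and $\lambda/\delta^2$ tend to $0$,
and then $B\to\infty$, we obtain (\ref{phi}).

\medskip\noindent{\it Existence.} If $n=2m$, then $u=-m/2$ is a fixed
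point of $\Phi_m$ with derivative $-1$, so it persists. By the symmetry
exchanging the two clusters, it gives a periodic solution in which they
fire half a period apart.

If $n=2m+1$, put $w=m^2/(2m-1)$. The maps $\Phi_m,\Phi_m,\Phi_1$,
applied in turn, have the cycle
$$(w-m,-m)\mapsto(0,-w)\mapsto(m-1,-m)\mapsto(w-m,-m).$$
With $\alpha=(m-1)/m$, the derivative of their composition is
$$\begin{pmatrix}-\frac{\alpha^2}{(1+\alpha)^2}&\frac1{(1+\alpha)^2}\\-1&0\end{pmatrix}
\begin{pmatrix}-\alpha^2&(1+\alpha)^2\\-1&0\end{pmatrix}
\begin{pmatrix}0&1\\-1&0\end{pmatrix}
=\begin{pmatrix}\alpha^2&\frac{\alpha^4-1}{(1+\alpha)^2}\\(1+\alpha)^2&\alpha^2\end{pmatrix}.$$
Its eigenvalues $\alpha^2\pm i\sqrt{1-\alpha^4}$ are not real. So the
cycle persists, and its two nontrivial multipliers within the cluster
torus are complex conjugates.

We take $r_0\leq1$, so that $\delta\leq h\leq2\delta$. In both cases the
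period is $O(1/\delta)$, and at any time at most one cluster has
$|\theta_c|>Ch$.

\medskip\noindent{\it The multipliers.} We return to the full torus $M$.
Let $I_c=\oint\partial_iV_i\,dt$, where $i$ is a neuron of cluster $c$
and the integral is taken over one period. If $k$ belongs to another
cluster $c'$, then (\ref{defe}) gives $I_c+I_{c'}=\oint E_{ik}\,dt$.

All clusters but at most one have $L=\log(1/h)+O(1)$, and
$P(\beta)=O(|\beta|^3)$. Therefore, for every neuron $j$,
$$P(\theta_j)\,|L(\theta_i)-L(\theta_k)|
=P(\theta_j)\log\frac1h\;\one_{j\in c\cup c'}+O(\theta_j^2+h^2).$$
By lemma \ref{pairs}(ii), the times at which $\|\theta\|\leq R$
contribute $O(\delta)$ to $\oint E_{ik}\,dt$. Lemmas \ref{pairs}(i) and
\ref{count} now give
$$I_c+I_{c'}=2(m_c+m_{c'})\,bs\,\delta\log\frac1\delta+O(\delta).$$
For three clusters these three equations determine the $I_c$. For two
clusters the $I_c$ are equal by symmetry. In either case
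\begin{equation}\label{ic}
I_c=2m_c\,bs\,\delta\log\frac1\delta+O(\delta).
\end{equation}
Also, by (\ref{small}) and (\ref{inta}),
$\oint\partial_iV_k\,dt=O(\delta)$ whenever $i\neq k$.

If $i\neq k$ belong to the same cluster, lemma \ref{reduce}(iv) shows
that the linearized difference of their phases grows at the rate
$\partial_iV_i-\partial_iV_k$. Thus cluster $c$ contributes $m_c-1$
multipliers equal to $\exp(I_c+O(\delta))$. For these, $\nu_l=m_c$.

By Liouville's formula, the product of the multipliers within the
cluster torus is $\exp(\sum_cI_c+O(\delta))$. For two clusters there is
one nontrivial multiplier, with $\nu_l=n$. For three clusters there are
two, of equal modulus, with $\nu_l=n/2$. The sum of all the $\nu_l$ is
$\sum_cm_c(m_c-1)+n=\sum_cm_c^2$. This proves theorem \ref{orbit}.

\medskip
When $b>0$ the same periodic solution produces long transients.

\begin{theorem}\label{sharp}
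Under the assumptions of theorem \ref{main}, there exist $\eta,r_0,C>0$
such that, for $0<\delta<\eta$ and $-r_0\delta^2\leq\lambda<0$,
$$\liminf_{\ell\to\infty}\frac1\ell\log\vol\{X\in U:\mathcal N(X)\geq\ell\}
\geq-2\Big\lfloor\frac n2\Big\rfloor bs\,\delta\log\frac1\delta-C\delta .$$
\end{theorem}

Indeed, all the multipliers in theorem \ref{orbit} now lie outside the
unit circle. Let $Q$ be the return map to a section of $M$. Its fixed
point has a neighborhood $O$ with $Q^{-1}(O)\subset O$, on which
$|\det DQ|\leq e^\delta\prod_l|\mu_l|$. The set $Q^{-j}(O)$ therefore has
measure at least $|O|(e^\delta\prod_l|\mu_l|)^{-j}$, and its points fire
at least $nj$ spikes. Thickening this set along the flow, and using
$\sum_cm_c^2\leq n\lfloor n/2\rfloor$, we obtain theorem \ref{sharp}.

In this range of parameters, then, the rate in theorem \ref{main} has
the right order for every $n$, and it is exact up to $O(\delta)$ for
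$n=2$ and $n=3$.

\medskip
Taken together, theorems \ref{main} and \ref{persist} show that when
$s>0$ and $b\neq0$, the network (\ref{net}) fires forever from a subset
of $U$ of positive measure, for some $\lambda<0$ and $\delta>0$
arbitrarily close to $0$, if and only if $b<0$.

Let us note the limits of this conclusion. The number $\eta$ depends on
$n$, $F$ and $G$. The decisive term exceeds the others only by a factor
$\log(1/\delta)$, so $\eta$ may be very small when $|b|$ is small or the
synapses are slow. The proofs use the fact that the neurons are
identical and receive the same input, and they do not apply to sparse or
heterogeneous networks. Finally, we have not treated the case $b=0$,
which includes the Ermentrout--Kopell neuron on which the canonical
model is built.

\end{document}
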